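\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Dimension in Online Non-Stationary\\ Stochastic Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When convex losses change by a total of $S\ge1$ in supremum norm over $T$ rounds, noisy gradients yield dynamic regret of order $S^{1/3}T^{2/3}$ in every dimension. We determine what replaces this rate for Lipschitz $\rho$-quasar-convex losses on $\R^n$ with bounded minimizers, when one value and one gradient per round are observed with noise of bounded variance. For $n\gtrsim\log T$, the minimax regret is, up to logarithmic factors,
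\[
\min\Big\{T,\ \rho^{-1}\Big(\sqrt T+\min\big\{(nS)^{1/3}T^{2/3},\ (\sqrt n\,S)^{1/4}T^{3/4}\big\}\Big)\Big\}.
\]
Thus the convex exponent survives on long horizons, at an unavoidable price of $n^{1/3}/\rho$. We also obtain matching bounds when the losses are in addition smooth or weakly smooth. The upper bounds hold in every dimension and require no knowledge of $S$. Their main ingredient is a Gaussian smoothing method that learns its covariance through triangular updates. It tolerates Lipschitz perturbations of the loss of size $\tilde\Omega(1/(n\sqrt N))$ over $N$ steps, while keeping the convergence rate $\tilde{\mathcal O}(1/(\rho\sqrt N))$ of stochastic gradient descent.
\end{abstract}

\section{Introduction}
A decision maker who learns from a data stream often faces an objective that drifts while it is being optimized. Online optimization models this by a sequence of losses $f_1,\ldots,f_T$, each seen only through noisy feedback at the current decision. Performance is measured by dynamic regret, the total excess loss over the best decision of each round. The basic question is how much drift can be absorbed, and at what cost.

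For convex losses the answer is classical. Let $S$ bound the cumulative function variation $\sum_t\|f_t-f_{t+1}\|_\infty$, with $1\le S\le T$. The work \cite{BGZ15} shows that the minimax regret with noisy gradients is of order $S^{1/3}T^{2/3}$. The rate is attained by restarting online gradient descent \cite{Zin03} and does not involve the dimension. Variation budgets have since been studied with bandit feedback \cite{Wang22,LBZ25} and without prior knowledge of the drift \cite{AGO19,WL21}. For non-convex losses, \cite{KMD22} gives bounds under the Polyak-{\L}ojasiewicz condition, and \cite{HMMR20} obtains the convex rate when an inexact model of the entire loss is observed.

Quasar-convexity \cite{HMR18,HSS20} requires a relaxed convexity inequality, and only toward one minimizer. It arises in the identification of linear dynamical systems \cite{HMR18} and in generalized linear models \cite{WW23}. Pun and Shames \cite{PS24}, whose work is our starting point, show that online gradient descent has convex-like guarantees on such losses in terms of the path variation $V_T$ of the minimizers; see also \cite{GLZ18}. They compare their bounds with those of \cite{BGZ15}, but the two measures of drift differ: $V_T$ can be linear in $T$ while $S$ stays bounded. Moreover, the argument of \cite{BGZ15} compares each loss with the minimizer of an \emph{earlier} loss, a comparison that quasar-convexity does not provide.

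Our contribution is to determine the minimax regret for quasar-convex losses under a variation budget. We treat Lipschitz losses with bounded minimizers, observed through values and gradients of bounded variance. For $n\gtrsim\log T$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to logarithmic factors in $T$, $S$, the dimension $n$, the quasar-convexity parameter $\rho$, and the optional smoothness and weak smoothness constants $L,\Gamma\ge1$; see Table~\ref{tab:comparison}. For $\rho=1$, $S\ge1$ and no smoothness there are three regimes:
\begin{itemize}
\item if $T/S\le\sqrt n$, the regret is essentially linear;
\item if $\sqrt n\le T/S\le n^{5/2}$, it is $\tilde\Theta(n^{1/8}S^{1/4}T^{3/4})$;
\item if $T/S\ge n^{5/2}$, it is $\tilde\Theta(n^{1/3}S^{1/3}T^{2/3})$.
\end{itemize}
Weak smoothness, the regularity assumption of \cite{PS24}, adds a regime with exponent $5/7$. Once $T/S\ge n^4$, neither form of smoothness helps.

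Several ideas come from earlier work. Gaussians of varying shape are used for star-convex functions in \cite{LV16}. Online Newton updates of a sampling covariance are used for convex bandits in \cite{LG23,BJLR26}. Isotropic smoothing is a standard defence against bounded perturbations \cite{RL16,JLGJ18}. Our adaptation to $S$ is a version of the multi-scale scheme of \cite{WL21}. The lower bound borrows the rarely informative oracle of \cite{ACD23} and the hiding of a direction inside a steep well from \cite{RL16}. The two new devices are the triangular covariance update, which removes the dimension from the statistical error, and a well with an $\ell_1$-shaped floor, along which the minimizer can be moved at very little cost in variation.

\begin{table}[t]
\centering
\begin{tabular}{lll}
Work & Lipschitz losses & Regret\\ \hline
\cite{BGZ15} & Convex & $\Theta(S^{1/3}T^{2/3})$\\
\cite{PS24} & Quasar-convex & $\mathcal O(\sqrt{T(1+V_T)})$\\ \hline
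This work & Quasar-convex & $\tilde\Theta(\Psi_0)$\\
& Weakly smooth quasar-convex & $\tilde\Theta(\min\{\Psi_0,(\sqrt{n\Gamma}\,S)^{2/7}T^{5/7}\})$\\
& Smooth quasar-convex & $\tilde\Theta(\min\{\Psi_0,(LS)^{1/4}T^{3/4}\})$
\end{tabular}
\caption{Regret under noise of bounded variance, for fixed $\rho$ and $1\le S\le T$. Here $\Psi_0=\min\{T,(nS)^{1/3}T^{2/3},(\sqrt nS)^{1/4}T^{3/4}\}$. Our upper bounds use noisy values as well as gradients, and our lower bounds need $n\gtrsim\log T$.}
\label{tab:comparison}
\end{table}

\smallskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:prob} describes the model. Section~\ref{sec:approx} treats losses that stay close to one quasar-convex function. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:app} gives two applications and Section~\ref{sec:conc} concludes.

\smallskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|d\|_P^2=d^\top Pd$, and $\|f\|_\infty=\sup_{w\in\R^n}|f(w)|$. The letter $C$ denotes absolute constants that may change between occurrences. We put $\lambda=C_0\log(2nT)$, where $C_0$ is a sufficiently large absolute constant on which no $C$ depends. A tilde over $\mathcal O$, $\Omega$ or $\Theta$ hides logarithmic factors.

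\section{Problem Statement and Preliminaries}\label{sec:prob}
In round $t$, a possibly randomized algorithm chooses $w_t\in\R^n$ and then receives feedback on $f_t$. With $f_t^\star=\min f_t$, its dynamic regret is
\[
{\rm Regret}(T)=\sum_{t=1}^T\big(\EE[f_t(w_t)]-f_t^\star\big).
\]

\begin{definition}[Quasar-Convexity and Smoothness \cite{HMR18,HSS20}]
Let $f\colon\R^n\to\R$ be continuously differentiable with a minimizer $u$, and let $\rho\in(0,1]$. We call $f$ $\rho$-quasar-convex with respect to $u$ if
\[
\ip{\nabla f(w)}{w-u}\ge\rho\,(f(w)-f(u))\quad\text{for all }w.
\]
It is $L$-smooth if $\nabla f$ is $L$-Lipschitz, and $\Gamma$-weakly smooth if $\|\nabla f(w)\|^2\le\Gamma(f(w)-f(u))$ for all $w$.
\end{definition}

For an interval $I$ of rounds, let $S(I)$ be the sum of $\|f_t-f_{t+1}\|_\infty$ over all $t$ with $t,t+1\in I$.

\begin{assumption}[Losses]\label{as:loss}
The losses are fixed in advance and $S(\{1,\ldots,T\})\le S$, where $S\ge0$. Each $f_t$ is $1$-Lipschitz, has $|f_t(0)|\le1$, and is $\rho$-quasar-convex with respect to a minimizer in the unit ball. Each $f_t$ is $L$-smooth and $\Gamma$-weakly smooth, where $L,\Gamma\in[1,\infty]$ and the value $\infty$ means that the condition is dropped.
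\end{assumption}

\begin{assumption}[Feedback]\label{as:noise}
The algorithm observes $\tilde f_t\in\R$ and $g_t\in\R^n$. Given the past and $w_t$, these have means $f_t(w_t)$ and $\nabla f_t(w_t)$, and each has mean squared error at most $1$.
\end{assumption}

The standard example is $f_t(w)=\EE_x[\ell_t(w,x)]$, with feedback given by the value and gradient of $\ell_t(\cdot,x_t)$ for a fresh sample $x_t$. We write $\EE_t$ for expectation given all that happens before $w_t$ is drawn, and put $\gamma_t=\EE_t[f_t(w_t)]-f_t^\star$.

All our rates derive from the function
\[
\Delta(\eps)=\max\Big\{\frac{\eps}{n},\ \frac{\eps^2}{\sqrt n},\ \eps^{3/2}\sqrt{\frac{\rho}{n\Gamma}},\ \frac{\eps^2}{L}\Big\},
\]
which will turn out to be the variation that can be tolerated over $\eps^{-2}$ rounds. Note that $\Delta(\eps)/\eps$ is non-decreasing and $\Delta(\eps)/\eps^2$ is non-increasing. The solution of $\eps^2\Delta(\eps)=S/T$ is
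\[
\eps_\star=\min\Big\{\Big(\frac{nS}{T}\Big)^{1/3},\ \Big(\frac{\sqrt nS}{T}\Big)^{1/4},\ \Big(\sqrt{\frac{n\Gamma}{\rho}}\,\frac ST\Big)^{2/7},\ \Big(\frac{LS}{T}\Big)^{1/4}\Big\},
\]
where terms with an infinite parameter are omitted. The rate that we establish is
\[
\Psi=\min\big\{T,\ \rho^{-1}(\sqrt T+T\eps_\star)\big\}.
\]
We use one standard concentration inequality.

\begin{lemma}[Martingale Bound]\label{lem:mart}
Let $\xi_1,\ldots,\xi_N$ be adapted, with $|\xi_t|\le b$ and $\EE_t[\xi_t^2]\le b^2/N$. With probability at least $1-e^{-\lambda}$, we have $\sum_{s\le t}(\xi_s-\EE_s[\xi_s])\le3b\lambda$ for all $t\le N$.
\end{lemma}
\begin{proof}
Let $x_t=(\xi_t-\EE_t[\xi_t])/(2b)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(\sum_{s\le t}x_s-t/(4N))$ is a supermartingale. The claim follows from Ville's maximal inequality.
\end{proof}

\section{Online Approximately Quasar-Convex Optimization}\label{sec:approx}
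Over a short window, all losses are uniformly close to one quasar-convex function, although their gradients need not be close to its gradient. Random exploration averages out the discrepancy. It must be narrow in directions where the loss is steep and wide in the direction of the minimizer, so its shape has to be learned.

Fix a horizon $N\le2T$ and put $\eta=N^{-1/2}$ and $\theta=\lambda^{-2}$. Our method, \emph{triangular smoothing}, maintains a point $\mu$ in the unit ball and a matrix $M\succ0$, initially $0$ and the identity $I_n$. In each round it uses orthonormal coordinates in which $M={\rm diag}(m_1,\ldots,m_n)$ with $m_1\le\cdots\le m_n$. Set
\[
P=I_n+M,\qquad A={\rm diag}(a_i)=\tfrac{\theta}{n}P^{-1/2},\qquad B={\rm diag}(b_i)=nMA,\qquad k_i=a_ib_i.
\]
The method draws $z\sim\mathcal N(0,I_n)$, plays $w=\mu+Az$, and receives the gradient estimate $g$. If $\|g\|>\sqrt N$ or $\max_i|z_i|>\sqrt\lambda$, the state is left unchanged. Otherwise an independent fair coin selects one of two updates.
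\begin{itemize}
\item \emph{Mean update.} Let $\hat g=g-\ip{g}{Az}Bz$. Replace $\mu$ by the projection of $\mu-\eta P^{-1}\hat g$ onto the unit ball in the norm $\|\cdot\|_P$.
\item \emph{Shape update.} Replace $M$ by $R^\top R$, where $R=M^{1/2}+\eta M^{-1/2}Y$ and
\[
Y_{ij}=c_{ij}\,g_iz_j,\qquad c_{ij}=\begin{cases}(k_i+k_j)/a_j,&j<i,\\ k_i/a_i,&j=i,\\0,&j>i.\end{cases}
\]
\end{itemize}
A round costs one eigendecomposition, one projection and a few matrix products.

\begin{theorem}[Regret Bound for Approximately Quasar-Convex Losses]\label{thm:tri}
Let $f$ be $1$-Lipschitz and $\rho$-quasar-convex with respect to a point $u$ of the unit ball. Run triangular smoothing for at most $N$ rounds, under Assumption~\ref{as:noise}, on continuously differentiable $1$-Lipschitz functions $f_t$ with
\[
\|f_t-f\|_\infty\le\delta\coloneqq\frac{1}{\lambda^2n\sqrt N}.
\]
With probability at least $1-e^{-\lambda/4}$, we have $\sum_t\EE_t[f(w_t)-f(u)]\le C\lambda\sqrt N/\rho$.
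\end{theorem}

\begin{remark}[Role of the Triangular Form]
The matrix $gz^\top A^{-1}$ estimates the Hessian of the smoothed loss, but $\|z\|\approx\sqrt n$ makes it very noisy. Since the Hessian is symmetric, only one of the entries $(i,j)$ and $(j,i)$ is needed. We keep the one whose row has the larger eigenvalue of $M$. This choice gives both the determinant formula \eqref{eq:det} and the dimension-free variance bound \eqref{eq:var} below.
\end{remark}

\begin{proof}
Write $d=\mu-u$, so that $\|d\|\le2$, and consider the potential
\[
\Phi=\tfrac12\|d\|_P^2-\tfrac1{2n}\log\det M,\qquad\Phi_1\le1.
\]
The numbers $a_i$ are non-increasing in $i$, and $k_i=\theta^2m_i/(n(1+m_i))$ is non-decreasing. Therefore
\begin{equation}\label{eq:c}
c_{ij}\le2b_i\le2\theta\sqrt{m_i}\qquad\text{and}\qquad c_{ij}\le\frac{2\theta^2}{na_j}=2\theta\sqrt{1+m_j}.
\end{equation}
In a shape update, $R$ is triangular, so
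\begin{equation}\label{eq:det}
\det R=(\det M)^{1/2}\prod_i(1+x_i),\qquad x_i=\eta na_ig_iz_i,\qquad|x_i|\le\tfrac12\eta|g_i|\le\tfrac12.
\end{equation}
Hence $M$ stays positive definite. By \eqref{eq:c}, $\|\eta M^{-1/2}Y\|\le2\theta\eta\|g\|\|z\|\le\sqrt n$. Thus $\|M\|^{1/2}\le1+N\sqrt n$ throughout, and
\begin{equation}\label{eq:philow}
\Phi\ge\tfrac12\|d\|_P^2-\lambda.
\end{equation}
In steps (i)--(iii) we fix a round that starts with $\|d\|_P\le\lambda$.

\smallskip
\noindent\textbf{(i) Change of the potential.} Let $\beta=Bd$, so that $\|\beta\|\le\theta\|d\|_P\le1/\lambda$. We have $(Yd)_i=g_iX_i$, where $X_i=\sum_jc_{ij}d_jz_j$ is a centered Gaussian variable. By \eqref{eq:c},
\begin{equation}\label{eq:var}
\EE_t[X_i^2]\le\min\{16\theta^2m_i,\ 4\theta^2\|d\|_P^2\}.
\end{equation}
Let $\cG$ be the event that all the variables $z_i$, $X_i$ and $\ip\beta z$ lie within $\sqrt\lambda$ standard deviations of zero. Its complement has conditional probability at most $(4n+2)e^{-\lambda/2}\le\eta^2$. On $\cG$,
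\[
|\ip\beta z|\le\tfrac12,\qquad|X_i|\le\min\{1,\sqrt{m_i}\},\qquad\|Az\|\le1,\qquad\|Az\|\,\|Bz\|_{P^{-1}}\le\theta^2\|z\|^2/n\le1.
\]
Suppose that $\cG$ holds and $\|g\|\le\sqrt N$. Then $\|\hat g\|_{P^{-1}}\le2\|g\|$. As the projection is non-expansive, a mean update increases $\Phi$ by at most $-\eta\ip{\hat g}d+2\eta^2\|g\|^2$. By \eqref{eq:det} and $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, a shape update increases $\Phi$ by
\[
\eta d^\top Yd+\frac{\eta^2}2\sum_i\frac{g_i^2X_i^2}{m_i}-\frac1n\sum_i\log(1+x_i)\le\eta\big(d^\top Yd-\ip g{Az}\big)+2\eta^2\|g\|^2.
\]
The first-order term is $\eta\ip gV$ in both cases, where, according to the coin,
\[
V=-d+\ip\beta zAz\qquad\text{or}\qquad V=(d_iX_i)_{i\le n}-Az.
\]
We have $\|V\|\le3$ on $\cG$, and $\EE_t\|V\|^2\le C$. Consequently, on $\cG$,
\[
\Phi_{t+1}-\Phi_t\le\xi_t\coloneqq\one\{\cG,\ \|g\|\le\sqrt N\}\big(\eta\ip gV+2\eta^2\|g\|^2\big).
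\]
Since $\EE_t[\|g\|^2\mid z]\le2$, we have $|\xi_t|\le5$ and $\EE_t[\xi_t^2]\le C/N$. Removing the indicator changes the mean of $\ip gV$ by at most $C\eta$: use Cauchy--Schwarz on $\cG^c$, and $\EE_t[\|g\|\one\{\|g\|>\sqrt N\}]\le2\eta$ on $\cG$. Hence
\begin{equation}\label{eq:xi}
\EE_t[\xi_t]\le\eta\,\EE_t\ip gV+C\eta^2.
\end{equation}

\noindent\textbf{(ii) The mean of the first-order term.} Let $\mathsf H_{ij}=\EE_t[g_iz_j]/a_j$. For $i\ne j$, Gaussian integration by parts gives $\mathsf H_{ij}=\EE_t[f_t(w)z_iz_j]/(a_ia_j)$, so $\mathsf H$ is symmetric. Therefore
\[
\EE_t[d^\top Yd]=\sum_{j<i}\mathsf H_{ij}(k_i+k_j)d_id_j+\sum_i\mathsf H_{ii}k_id_i^2=\sum_{i,j}\mathsf H_{ij}k_jd_id_j=\EE_t[\ip gd\ip\beta z].
\]
Put $\omega=1-\ip\beta z$. Averaging over the coin and using $w-u=d+Az$, we obtain
\begin{equation}\label{eq:tilt}
\EE_t\ip gV=-\tfrac12\EE_t\big[\omega\ip{\nabla f_t(w)}{w-u}\big].
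\end{equation}

\noindent\textbf{(iii) Passing from $f_t$ to $f$.} Let $e=f_t-f$ and $q=A^{-1}d$. Then $\|q\|=n\|d\|_P/\theta\le n\lambda^3$. Integrating by parts again,
\begin{equation}\label{eq:parts}
\EE_t\big[\omega\ip{\nabla e(w)}{w-u}\big]=\EE_t\Big[e(w)\Big(\omega\big(\ip qz+\|z\|^2-n\big)+\ip\beta{q+z}\Big)\Big].
\end{equation}
Because $\EE_t(\ip qz+\|z\|^2-n)^2=\|q\|^2+2n$, this is at most $C\delta(\|q\|+\sqrt n)\le C\lambda\eta$ in absolute value. Next, $0\le\rho(f(w)-f(u))\le\ip{\nabla f(w)}{w-u}\le2+\|Az\|$, and $\omega\ge\frac12$ on $\cG$. Applying Cauchy--Schwarz on $\cG^c$ gives
\[
\EE_t\big[\omega\ip{\nabla f(w)}{w-u}\big]\ge\tfrac\rho2\EE_t[f(w)-f(u)]-C\eta.
\]
Together with \eqref{eq:xi} and \eqref{eq:tilt}, these bounds yield
\[
\EE_t[\xi_t]\le-\tfrac{\eta\rho}4\EE_t[f(w_t)-f(u)]+C\lambda\eta^2.
\]

\noindent\textbf{(iv) Summation.} Set $\xi_t=0$ from the first round that starts with $\|d\|_P>\lambda$ onward. With probability at least $1-e^{-\lambda/4}$, the conclusion of Lemma~\ref{lem:mart} holds and $\cG$ occurs in all earlier rounds. For each such earlier round $t$, summing and using \eqref{eq:philow} gives
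\[
\tfrac12\|d_{t+1}\|_{P_{t+1}}^2+\frac{\eta\rho}4\sum_{s\le t}\EE_s[f(w_s)-f(u)]\le C\lambda\le\tfrac12\lambda^2.
\]
The sum is non-negative, so by induction $\|d\|_P$ never exceeds $\lambda$. The inequality therefore holds in the last round, which proves the theorem.
\end{proof}

Theorem~\ref{thm:tri} accounts for the first term of $\Delta$. The other three are achieved with a fixed isotropic covariance, as shown in Appendix~\ref{app:approx}. For real $N\ge1$, put $\delta_N=\Delta(N^{-1/2})/\lambda^2$. This is decreasing in $N$ and at most $N^{-1/2}$.

\begin{proposition}[Regret on Intervals of Small Variation]\label{prop:base}
Under Assumptions~\ref{as:loss} and~\ref{as:noise}, for each integer $N\le2T$ there is a procedure $\cA_N$ that uses only gradients and always satisfies $\gamma_t\le3$ and $\EE_t\|w_t\|^2\le2$. If it is run on at most $N$ prescribed rounds of an interval $I$ with $S(I)\le\delta_N$, then with probability at least $1-e^{-\lambda/4}$ the sum of $\gamma_t$ over those rounds is at most $C\lambda\sqrt N/\rho$.
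\end{proposition}

\section{Online Quasar-Convex Optimization with Unknown Variation}\label{sec:upper}
Following \cite{WL21}, we run the procedures $\cA_N$ at randomly chosen time scales and restart when the observed values reveal a change. For an interval $I$, define the truncated mean
\[
\bar y(I)=\frac1{|I|}\sum_{t\in I}\tilde f_t\,\one\{|\tilde f_t|\le\sqrt{|I|}\},\qquad\text{and put}\quad\kappa=\lambda^4/\rho.
\]
The algorithm works in epochs. Number the rounds of an epoch $1,2,\ldots$, and call the sets $J=(i2^k,(i+1)2^k]$ with $i,k\ge0$ and $2^k\le2T$ \emph{dyadic}.
\begin{enumerate}
\item At the start of the epoch, select each dyadic $J$ independently with probability $(i+1)^{-1/2}$, and give it its own copy of $\cA_{|J|}$.
\item In each round, only the copy of the shortest selected interval containing that round plays and updates.
\item End the epoch after round $t$ if $\bar y((0,t])-\bar y(J)>3\kappa/\sqrt{|J|}$ for some dyadic $J\subseteq(0,t]$.
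\end{enumerate}

\begin{theorem}[Regret Bound for Quasar-Convex Losses]\label{thm:upper}
Under Assumptions~\ref{as:loss} and~\ref{as:noise}, for every $n\ge1$ and $S\ge0$, this algorithm satisfies
\[
{\rm Regret}(T)\le C\lambda^8\,\Psi.
\]
It uses $n$, $T$, $\rho$, $L$ and $\Gamma$, but not $S$.
\end{theorem}

The minimizers may move arbitrarily within the unit ball, and the variation may be spent gradually or in jumps. We have not optimized the power of $\lambda$.

\begin{proof}
Condition on the past at the start of an epoch. Call an interval $I$ \emph{calm} if $S(I)\le\delta_{2|I|}$. Singletons are calm, and so are subintervals of calm intervals. On a calm interval $I$, the optimal value $f_t^\star$ varies by at most $|I|^{-1/2}$. Write $f^\star(I)$ and $\gamma(I)$ for the averages of $f_t^\star$ and $\gamma_t$ over $I$.

\smallskip
\noindent\textbf{(i) Good events.} To define the events, let the epoch run until the end of the horizon with step 3 disabled. With probability at least $1-T^{-2}$, all of the following hold.
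\begin{itemize}
\item[(a)] Every interval satisfies $|\bar y(I)-f^\star(I)-\gamma(I)|\le C\lambda/\sqrt{|I|}$. Indeed, $\EE_t[\tilde f_t^2]\le C$, so the truncation bias is at most $C/\sqrt{|I|}$ and Lemma~\ref{lem:mart} applies with $b=C\sqrt{|I|}$.
\item[(b)] If $J$ is selected and $S(J\cap(0,t])\le\delta_{|J|}$, the rounds up to $t$ played by its copy have $\sum\gamma_s\le C\lambda\sqrt{|J|}/\rho$. This is Proposition~\ref{prop:base}, applied conditionally on the selection.
\item[(c)] For every dyadic $J$, the selected $J'\subseteq J$ satisfy $\sum\sqrt{|J'|}\le C\lambda^2\sqrt{|J|}$. Indeed, if $J$ contains $j$ dyadic intervals of a given length, the number selected has mean at most $2\sqrt j$. By the Chernoff bound it exceeds $4\sqrt j+\lambda$ with probability at most $e^{-\lambda}$.
\item[(d)] For each $t$ and $k$, list the calm dyadic $J\subseteq(0,t]$ of length $2^k$ in increasing order of $f^\star(J)$. If the list has at least $j=\lceil\lambda\sqrt{t/2^k}\rceil$ entries, one of the first $j$ is selected. This holds because the list is deterministic and each entry is selected with probability at least $\sqrt{2^k/t}$.
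\end{itemize}
There are at most $T$ epochs and $\gamma_t\le3$, so failures contribute at most $3$ to the regret. Assume now that (a)--(d) hold.

Let $I$ be calm, and either selected or of the form $(0,t]$. Then $I$ is an initial segment of a selected $J$ with $|J|\le2|I|$, since intervals with $i=0$ are always selected. Each round of $I$ is played by a selected $J'\subseteq J$. Hence (a)--(c) give
\begin{equation}\label{eq:calm}
\bar y(I)\le f^\star(I)+\kappa/\sqrt{|I|}.
\end{equation}
By (a), every $J$ satisfies $\bar y(J)\ge f^\star(J)-\kappa/\sqrt{|J|}$. So step 3 cannot end the epoch while $(0,t]$ is calm.

\smallskip
\noindent\textbf{(ii) Regret of one epoch.} Let the epoch have length $t+1$ and variation $S_e$. Its last round contributes at most $3$. If $t\ge1$, put $b=\bar y((0,t])$. By (a),
\[
\sum_{s\le t}\gamma_s\le\kappa\sqrt t+\sum_{s\le t}(b-f_s^\star).
\]
Call a calm dyadic $J\subseteq(0,t]$ \emph{deep} if $f^\star(J)<b-4\kappa/\sqrt{|J|}$. The epoch did not end after round $t$, so by \eqref{eq:calm} no deep interval is selected. By (d), at most $\lambda\sqrt{t/2^k}$ intervals of length $2^k$ are deep. If a calm dyadic $J\subseteq(0,t]$ is not deep, then
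\begin{equation}\label{eq:shallow}
b-f_s^\star\le5\kappa/\sqrt{|J|}\qquad\text{for all }s\in J.
\end{equation}

Suppose that $s$ lies in a deep interval, and let $J$ be the shortest one. Then $b-f_s^\star\le8\kappa/\sqrt{|J|}$. For $|J|>1$ this follows from \eqref{eq:shallow} applied to a half of $J$. For $|J|=1$ it follows from $b\le\bar y(\{1\})+3\kappa\le1+3\kappa$ and $f_s^\star\ge-2$. Summing over at most $\lambda$ lengths, these rounds contribute at most $8\kappa\lambda^2\sqrt t$.

By \eqref{eq:shallow}, the other rounds contribute at most $5\kappa\sum_J\sqrt{|J|}$, where $J$ ranges over the maximal calm dyadic subintervals of $(0,t]$. Fix any $N\in[1,T]$. The intervals with $|J|\ge N$ add at most $t/\sqrt N$ to $\sum_J\sqrt{|J|}$. Those whose dyadic parent is not contained in $(0,t]$ add at most $C\sqrt t$, as there is at most one of each length. Each remaining interval has a parent of variation above $\delta_{4N}$, so there are at most $2S_e/\delta_{4N}$ of each length. In total, the sum of $\gamma_s$ over the epoch is at most
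\[
C\kappa\big(\lambda^2\sqrt{t+1}+t/\sqrt N+\sqrt NS_e/\delta_{4N}\big).
\]

\noindent\textbf{(iii) Summation over epochs.} No epoch before the last is calm, so at most $1+S/\delta_{4N}$ epochs are shorter than $N$. The square roots of the epoch lengths therefore sum to at most $2T/\sqrt N+\sqrt NS/\delta_{4N}$, and
\[
{\rm Regret}(T)\le C\kappa\lambda^2\big(T/\sqrt N+\sqrt NS/\delta_{4N}\big).
\]
Let $\eta=\max\{\eps_\star,T^{-1/2}\}$. If $\eta\le1$, take $N=\eta^{-2}$. Then $S\le T\eta^2\Delta(\eta)$ and $\delta_{4N}\ge\Delta(\eta)/(4\lambda^2)$, so the regret is at most $C\lambda^8T\eta/\rho$. Since it is always at most $3T$, the theorem follows.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
\begin{theorem}[Lower Bound for Quasar-Convex Losses]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge C\log(2T)$, $S\ge0$, $\rho\in(0,1]$ and $L,\Gamma\in[1,\infty]$. For every randomized algorithm, even one that knows $S$, there are losses and feedback satisfying Assumptions~\ref{as:loss} and~\ref{as:noise} with
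\[
{\rm Regret}(T)\ge\frac{\Psi}{C\log^{1/3}(2T)}.
\]
These losses satisfy $\|f_t-f_{t+1}\|_\infty\le S/T$ for all $t$. The feedback is the value and gradient of a sample loss $\ell_t(\cdot,x_t)$ with i.i.d.\ samples $x_t$.
\end{theorem}

In the construction, small loss requires finding a fixed direction $v$. Quasar-convexity forces the gradient to correlate with the direction to a minimizer. We put all of this correlation into a few irrelevant coordinates, called the key, and replace the key before the algorithm can learn it.

Let $m\le n/4$ be a positive integer and $\tau=\sqrt{m/n}$. Split $w=(y,z)\in\R^{n_1}\times\R^{n_2}$, where $n_2=m\lfloor n/(2m)\rfloor\in[n/4,n/2]$. Divide the coordinates of $z$ into $m$ groups of equal size. A \emph{key} $I=(i_1,\ldots,i_m)$ consists of one index from each group. Let $\cK=\{(0,z):\|z\|_1\le2\sqrt m\}$. Given $r,h>0$ and a unit vector $v\in\R^{n_1}$, call $w$ \emph{blind} for $(v,I)$ if
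\begin{itemize}
\item[(B1)] $|\ip yv|<\tau\max\{\|y\|,r\}$, and
\item[(B2)] ${\rm dist}(w,\cK)>4r$, or $|z_{i_k}|<h/\sqrt m$ for more than $m/2$ values of $k$.
\end{itemize}
The blind points form an open set.

\begin{lemma}[Hard Losses]\label{lem:hard}
There is an absolute constant $r_0>0$ with the following property. Let $\eps>0$, $\tau\le r\le r_0$ and $4\tau r\le h\le r$. There are continuously differentiable functions $f_{v,I}\ge0$, and functions $f^0,\psi_1,\ldots,\psi_{n_2}$ of the same regularity that depend on neither $v$ nor $I$, such that:
\begin{itemize}
\item[(i)] $f_{v,I}$ vanishes at, and is $\rho$-quasar-convex with respect to, every point $(v,u)$ with $\|u\|_1\le2\sqrt m$ and $u_i=m^{-1/2}$ for $i\in I$.
\item[(ii)] The Lipschitz, smoothness and weak smoothness constants of $f_{v,I}$ are at most
\[
C\eps\Big(\frac1r+\frac1\rho\Big),\qquad C\eps\Big(\frac1{r^2}+\frac1h+\frac1\rho\Big),\qquad C\eps\Big(\frac\rho{r^2}+\frac1\rho\Big),
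\]
respectively, and $f_{v,I}(0)\le2\eps/\rho$.
\item[(iii)] $\|f_{v,I}-f_{v,I'}\|_\infty\le C\eps h$ for all keys $I,I'$, and $|\psi_i|+\|\nabla\psi_i\|\le C\eps/\sqrt m$ everywhere.
\item[(iv)] At blind points, $f_{v,I}=f^0+\sum_k\psi_{i_k}\ge\eps/(40\rho)$.
\end{itemize}
\end{lemma}

The construction is given in Appendix~\ref{app:lower}. We now deduce the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(i) Parameters.} Let $m=\lceil25\log(12T)\rceil$. Fix a large constant $C_1$ and then a small constant $c>0$. By the hypothesis on $n$, we may assume $\tau\le c$. Set
\begin{gather*}
\eps=c\min\big\{\rho,\ \max\{T^{-1/2},\,m^{-1/3}\eps_\star\}\big\},\qquad p=C_1\eps^2,\qquad N=\lfloor1/(40p)\rfloor,\\
r=\tau+C_1\big(\eps+\sqrt{\eps/L}+\sqrt{\eps\rho/\Gamma}\big),\qquad h=C_1(\tau r+\eps/L).
\end{gather*}
Then $N\ge1$ and Lemma~\ref{lem:hard} applies. The three constants in its part (ii) are at most $1/2$, $L/4$ and $\Gamma/4$, and $f_{v,I}(0)\le1$. For a sample $x\in\{0,1\}^m$ with independent Bernoulli$(p)$ entries, define
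\[
\ell_{v,I}(w,x)=f_{v,I}(w)+\sum_{k=1}^m\Big(\frac{x_k}p-1\Big)\psi_{i_k}(w).
\]
Its value and gradient are unbiased, with variances at most $C\eps^2/p\le1/4$.

\smallskip
\noindent\textbf{(ii) The loss sequence.} Draw $v$ uniformly from the unit sphere, and independently draw i.i.d.\ uniform keys $I_0,I_1,\ldots$. If $T^{-1/2}\ge m^{-1/3}\eps_\star$, then $T\le N$; we use $\ell_t=\ell_{v,I_0}$ throughout, and the variation is zero. Otherwise, write $t-1=jN+i$ with $0\le i<N$, and use
\[
\ell_t=(1-i/N)\,\ell_{v,I_j}+(i/N)\,\ell_{v,I_{j+1}}.
\]
By Lemma~\ref{lem:hard}(i), the mean $f_t$ is $\rho$-quasar-convex with respect to $(v,m^{-1/2}\one_{I_j\cup I_{j+1}})$, a point of norm at most $2$. Since $2\tau\sqrt{\eps/L}\le\tau^2+\eps/L$, we have $\eps h\le C_2m\Delta(\eps)$, where $C_2$ and $C_3$ below depend only on $C_1$. Hence
\[
\|f_t-f_{t+1}\|_\infty\le C\eps h/N\le C_3m\,\eps^2\Delta(\eps)\le C_3c^3\,\eps_\star^2\Delta(\eps_\star)\le S/T.
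\]
After the substitution $w\mapsto2w$, which does not affect the achievable regret, both assumptions hold. We continue in the original variables.

\smallskip
\noindent\textbf{(iii) All decisions are blind.} Consider a simulated run in which each $\ell_{v,I}$ is replaced by $f^0+p^{-1}\sum_kx_k\psi_{i_k}$. By Lemma~\ref{lem:hard}(iv), the real and simulated runs agree as long as every decision is blind for $v$ and the keys in use. In the simulated run, $w_t$ is independent of $v$. By the standard bound on spherical caps, (B1) fails in round $t$ with probability at most $2e^{-n_1\tau^2/2}\le2e^{-m/4}$.

Fix a key $I$ in use at time $t$. Call $k$ \emph{exposed} if $x_{s,k}=1$ in one of the at most $2N$ rounds $s$ that use $I$. These events are independent, each of probability at most $1/20$. By Hoeffding's inequality, fewer than $m/5$ values of $k$ are exposed, except with probability $e^{-m/25}$.

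Now condition on all samples, the algorithm's randomness, the other keys, and the exposed entries of $I$. This determines the simulated decision $w_t=(y,z)$, while the other entries of $I$ remain independent and uniform. If ${\rm dist}(w_t,\cK)>4r$, then (B2) holds. Otherwise $z=z'+z''$ with $\|z'\|_1\le2\sqrt m$ and $\|z''\|\le4r$. Since $h\ge C_1\tau r\ge C_1\tau^2$, the number of coordinates with $|z_i|\ge h/\sqrt m$ is at most
\[
\frac{4m}h+\frac{64mr^2}{h^2}\le\frac{4n}{C_1}+\frac{64n}{C_1^2}\le\frac{n_2}{20}.
\]
So the expected number of unexposed entries among these coordinates is at most $m/20$. Their number is below $m/5$ except with probability $e^{-m/25}$. Thus (B2) fails for $I$ with probability at most $2e^{-m/25}$.

At most two keys are in use per round. With probability at least $1-6Te^{-m/25}\ge1/2$, all decisions are therefore blind, in both runs. By Lemma~\ref{lem:hard}(iv), the regret averaged over $v$ and the keys is at least $\eps T/(80\rho)\ge c\Psi/(160m^{1/3})$. Some fixed choice of $v$ and the keys attains this bound.
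\end{proof}

\section{Applications}\label{sec:app}
\subsection{Slow Drift with Gradient Feedback Only}
Theorem~\ref{thm:upper} uses values only to decide when to restart. They are not needed if the drift per round has a known bound.

\begin{corollary}[Minimax Regret for Slowly Varying Losses]
Suppose, in addition to Assumptions~\ref{as:loss} and~\ref{as:noise}, that $\|f_t-f_{t+1}\|_\infty\le S/T$ for all $t$, that $S$ is known, and that only $g_t$ is observed. Then regret $C\lambda^2\Psi$ is achievable. For $n\ge C\log(2T)$, this is optimal up to logarithmic factors.
\end{corollary}
\begin{proof}
If $\lambda\eps_\star>1$, playing $0$ gives regret at most $T\le\lambda\Psi$. Otherwise restart $\cA_N$ every $N=\lfloor\min\{T,(\lambda\eps_\star)^{-2}\}\rfloor$ rounds. Then $NS/T\le\delta_N$, so Proposition~\ref{prop:base} bounds the regret by $\min\{3T,\,C\lambda T/(\rho\sqrt N)\}$. Optimality follows from Theorem~\ref{thm:lower}.
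\end{proof}

\subsection{Offline Minimization of Perturbed Functions}
A convex function can be minimized to accuracy $\eps$ from polynomially many values that are perturbed by $\eps/n$ \cite{BLNR15}. For $\eps\le n^{-1/2}$, this tolerance is optimal for polynomially many value queries, up to logarithmic factors \cite{RL16}. With stochastic gradients of a Lipschitz perturbed function, we reach the same tolerance, up to logarithmic factors, in $\tilde{\mathcal O}(\eps^{-2})$ queries. Convexity can also be weakened to quasar-convexity with fixed $\rho$.

\begin{corollary}[Perturbed Quasar-Convex Minimization]
Let $T=N$ and let $f$ be as in Theorem~\ref{thm:tri}. Let $F$ be continuously differentiable and $1$-Lipschitz, with $\|F-f\|_\infty\le1/(\lambda^2n\sqrt N)$. Run triangular smoothing on $N$ stochastic gradients of $F$ of variance at most $1$. A uniformly chosen decision $\hat w$ satisfies $\EE[f(\hat w)]-\min f\le C\lambda/(\rho\sqrt N)$.
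\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:tri} with $f_t=F$. The failure event contributes at most $3e^{-\lambda/4}$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We determined, up to logarithmic factors and for $n\gtrsim\log T$, the minimax dynamic regret for Lipschitz quasar-convex losses under a variation budget and noise of bounded variance. In contrast with the convex case, the regret depends polynomially on the dimension, and one algorithm attains the optimal dependence without knowing the budget. Some questions are not settled here. Our lower bound uses rare large errors, so the rates may be better for sub-Gaussian noise or exact gradients. We also do not know whether values can be dispensed with when the variation is uneven, or how the rates change when decisions are constrained.

\appendix
\section{Proofs for Section~\ref{sec:approx}}\label{app:approx}
\begin{proof}[Proof of Proposition~\ref{prop:base}]
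Let $\eta=N^{-1/2}$. Let $f$ be the first loss of $I$, and let $u$ be its minimizer from Assumption~\ref{as:loss}. On $I$ we have $\|f_t-f\|_\infty\le\delta_N\le\eta$, so
\begin{equation}\label{eq:gamma}
\gamma_t\le\EE_t[f(w_t)-f(u)]+2\eta.
\end{equation}
If the first term of $\Delta(\eta)$ is the largest, let $\cA_N$ be triangular smoothing and apply Theorem~\ref{thm:tri}.

Otherwise, let $a=\eta/\sqrt n$, $a=\sqrt{\rho\eta/(n\Gamma)}$ or $a=0$, according as the second, third or fourth term is the largest. Start from $\mu_1=0$ and play $w_t=\mu_t+az_t$ with $z_t\sim\mathcal N(0,I_n)$. Let $\mu_{t+1}$ be the Euclidean projection of $\mu_t-\eta\bar g_t$ onto the unit ball, where $\bar g_t=g_t\one\{\|g_t\|\le\sqrt N\}$. All four procedures have $\|\mu_t\|\le1$ and centered exploration with $\EE_t\|w_t-\mu_t\|^2\le1$. This gives $\gamma_t\le3$ and $\EE_t\|w_t\|^2\le2$.

With $d_t=\mu_t-u$, the increment of $\frac12\|d_t\|^2$ is at most $\xi_t=-\eta\ip{\bar g_t}{d_t}+\frac12\eta^2\|\bar g_t\|^2$. As before, $|\xi_t|\le3$, $\EE_t[\xi_t^2]\le C/N$, and $\EE_t[\xi_t]\le-\eta\EE_t\ip{\nabla f_t(w_t)}{d_t}+C\eta^2$. By Lemma~\ref{lem:mart}, with probability at least $1-e^{-\lambda}$,
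\[
\sum_t\EE_t\ip{\nabla f_t(w_t)}{d_t}\le C\lambda\sqrt N.
\]
It remains to show that each summand is at least $\rho\gamma_t/2-C\eta$. Let $e=f_t-f$. By quasar-convexity and \eqref{eq:gamma},
\[
\EE_t\ip{\nabla f_t(w_t)}{d_t}\ge\rho\gamma_t-2\eta-\big|\EE_t\ip{\nabla e(w_t)}{w_t-u}\big|-a\sqrt{n\,\EE_t\|\nabla f_t(w_t)\|^2}.
\]
If $a>0$, then $\delta_N\le a\eta$ and $a\le n^{-1/2}$. Identity \eqref{eq:parts} with $\beta=0$ and $A=aI_n$ bounds the term involving $e$ by $\delta_N(2/a+\sqrt{2n})\le4\eta$. The last term is at most $\eta$ for the first choice of $a$. For the second choice, weak smoothness bounds it by $\sqrt{\rho\eta\gamma_t}\le(\rho\gamma_t+\eta)/2$.

If $a=0$, then $\delta_N\le\eta^2/L$ and $e$ is $2L$-smooth. A central difference gives $\|\nabla e\|\le\delta_N/s+Ls$ for every $s>0$. Hence $\|\nabla e\|\le2\eta$, and the term involving $e$ is again at most $4\eta$.
\end{proof}

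\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Fix a smooth non-increasing function $\sigma\colon\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\varphi(t)=\int_0^t\sigma(|t'|)\,dt'$, so that $|\varphi|\le2$. Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-\frac12$ for $t\ge1$. Then $tH'(t)-H(t)$ is non-negative, and equals $\frac12$ for $t\ge1$.

For a point $w^\star=(v,u)$ as in (i), write $\cD F(w)=\ip{\nabla F(w)}{w-w^\star}$. The functions below do not depend on the choice of $u$.

\smallskip
\noindent\textbf{The well.} Define
\[
Z_0(w)=H\big({\rm dist}(w,\cK)/r\big),\qquad Z(w)=\min_{0\le t\le1}\big\{t+Z_0(w-t(v,0))\big\}.
\]
Both are infimal convolutions of $H(\|\cdot\|/r)$ with a closed convex function of compact domain. Such a convolution preserves convexity and the Lipschitz and smoothness constants (for the last, see \cite[Theorem 5.30]{Beck17}). So both functions are convex, $r^{-1}$-Lipschitz and $r^{-2}$-smooth. As $Z(w^\star)\le1$, convexity gives $\cD Z\ge Z-1$. Also,
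\begin{equation}\label{eq:tube}
Z(w)\le3\quad\Longrightarrow\quad\|y-tv\|\le4r\ \text{ for some }t\in[0,1].
\end{equation}

\noindent\textbf{The slope inside the well.} Let $s=\ip yv$ and $\zeta_k=\sqrt m\,z_{i_k}/h$. For a large absolute constant $\Lambda$, define
\begin{gather*}
\pi=\frac1m\sum_k\sigma(|\zeta_k|),\qquad D=\frac{\Lambda h}m\sum_k\varphi(\zeta_k),\qquad K=s\,\sigma(|s|/h)\,\big(1-\sigma(4\pi)\big),\\
W=(1-s+K)^2(1-D).
\end{gather*}
The term $K$ cancels the dependence on $v$ near $s=0$ when most key coordinates are small. In that case $D$ supplies the slope. We have $|K|\le2h$. Choose $r_0\le1/200$ so small that $|D|\le2\Lambda h\le1/4$. By \eqref{eq:tube}, $0\le W\le3$ wherever $Z\le3$.

We claim that $\cD W\ge2W$ everywhere. Since $\cD s=s-1$ and $\cD\zeta_k=\zeta_k-1/h$, and only terms with $|\zeta_k|\le2$ contribute,
\[
\cD D\le-\Lambda(1-2h)\pi\le-\Lambda\pi/2,\qquad|\cD\pi|\le C/h,\qquad|\cD K|\le C,
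\]
with $C$ independent of $\Lambda$. If $\pi<1/4$ or $|s|>2h$, then $K$ vanishes near $w$, and $\cD W=2W-(1-s)^2\cD D\ge2W$. Otherwise $1-s+K\in[\frac12,\frac32]$, so $W\le3$ and $\cD W\ge\Lambda/32-C$. This is at least $6$ for a suitable $\Lambda$, which proves the claim.

\smallskip
\noindent\textbf{The loss.} Let $\chi=\sigma(Z-1)$ and $Q=1-\sigma(4\|y-v\|)$. Define
\begin{gather*}
F=8H(Z-1)+\chi W+3(1-\chi),\qquad G=QF+(1-Q)\frac{H(\rho F)}\rho,\\
f_{v,I}=\eps\Big(G+\frac{Q^2}{40\rho}\Big).
\end{gather*}
These three functions are non-negative and vanish at $w^\star$.

\smallskip
\noindent\textbf{Proof of (i).} Where $\nabla\chi\ne0$ we have $2\le Z\le3$, hence $\cD\chi\le0$ and $(W-3)\cD\chi\ge0$. From $\cD Z\ge Z-1$ we get $8\cD[H(Z-1)]-8H(Z-1)\ge4\cdot\one\{Z\ge2\}\ge4(1-\chi)$. Together with the claim, this gives
\[
\cD F-F\ge\chi W+(1-\chi).
\]
If $Q>0$ and $\chi>0$, then $\|y-v\|>1/4$, and \eqref{eq:tube} gives $1-s+K\ge\frac14-8r-2h\ge\frac15$. In that case $W\ge1/40$. Hence $\cD F\ge F+Q/40$ everywhere. Since $\cD Q\ge0$ and $H(\rho F)\le\rho F$,
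\[
\cD G\ge\big(Q+(1-Q)H'(\rho F)\big)\cD F\ge G+Q^2/40.
\]
Therefore $\cD f_{v,I}\ge\eps(G+Q^2/40)\ge\rho f_{v,I}$.

\smallskip
\noindent\textbf{Proof of (ii).} The function $\pi$ has gradient at most $C/h$ and Hessian at most $C/h^2$ in norm. So $D$ and $K$, and also $W$ on $\{Z\le3\}$, have gradients at most $C$ and Hessians at most $C/h$. It follows that $F$ is $(C/r)$-Lipschitz and $C(r^{-2}+h^{-1})$-smooth. The function $Q$ is non-negative with bounded first and second derivatives, so $\|\nabla Q\|^2\le CQ$. Now
\[
\frac{\nabla f_{v,I}}\eps=\big(Q+(1-Q)H'(\rho F)\big)\nabla F+\Big(F-\frac{H(\rho F)}\rho+\frac Q{20\rho}\Big)\nabla Q,
\]
and $0\le F-H(\rho F)/\rho\le\min\{F,1/\rho\}$. The Lipschitz and smoothness bounds follow by the product rule. Using $H'^2\le2H$, we also obtain
\[
\frac{\|\nabla f_{v,I}\|^2}{\eps^2}\le C\Big(\frac{Q^2+H(\rho F)}{r^2}+\frac{QF}\rho+\frac{Q^2}{\rho^2}\Big).
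\]
As $G\ge\max\{QF,H(\rho F)/\rho\}$, this gives the weak smoothness bound. At $w=0$ we have $F=Q=1$, so $f_{v,I}(0)\le2\eps/\rho$.

\smallskip
\noindent\textbf{Proof of (iii) and (iv).} Changing the key changes only $D$ and $K$, each by at most $Ch$. Hence $\chi W$, $F$ and $G$ change by at most $Ch$. With $\chi_0=\sigma(Z_0-1)$, put
\[
f^0=\eps\Big(8H(Z_0-1)+3-2\chi_0+\frac1{40\rho}\Big),\qquad\psi_i=-\eps\chi_0\,\frac{\Lambda h}m\,\varphi\Big(\frac{\sqrt m\,z_i}h\Big).
\]
The bounds on $\psi_i$ follow from $\|\nabla\chi_0\|\le C/r$ and $h\le r$.

Finally, let $w$ be blind. The convex function $t\mapsto t+Z_0(w-t(v,0))$ has derivative
\[
1-\frac{s}{r\max\{r,{\rm dist}(w,\cK)\}}\ge1-\frac\tau r\ge0
\]
at $t=0$, by (B1) and ${\rm dist}(w,\cK)\ge\|y\|$. Hence $Z(w)=Z_0(w)$. Also $\|y-v\|^2\ge\|y\|^2-2\tau(\|y\|+r)+1\ge1/4$, so $Q=1$ and $f_{v,I}=\eps(F+1/(40\rho))$. If ${\rm dist}(w,\cK)>4r$, then $\chi=0$. Otherwise $|s|<4\tau r\le h$ and $\pi>1/2$, so $K=s$ and $W=1-D$. In both cases $f_{v,I}=f^0+\sum_k\psi_{i_k}$, which completes the proof.
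\end{proof}

\end{document}
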